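\documentclass[a4paper,reqno,11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{no}{Remark}[section]
\newcommand{\E}{\mathbb{E}}

\title[On a fractional queue with catastrophes]{On the time-change
representation of a fractional queueing model with catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The fractional $M/M/1$ queue with catastrophes is defined by the forward
equations of the classical queue, with a Caputo derivative of order
$\alpha\in(0,1]$ acting on absolutely continuous state probabilities. Souza and
Rodriguez state that, at each fixed time and from any initial state, it is
distributed as the classical queue run by an independent inverse stable
subordinator. In this work, we give a short proof of their theorem, including
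existence and uniqueness for the equations. The two queues have power series
with the same coefficients, and the time change carries one series into the
other. No generating function or Laplace inversion is used. In addition, we
derive their formulas for the state probabilities, the mean and the variance,
with some misprints corrected.
\end{abstract}

\maketitle

\section{Introduction}

A basic question about a queue is how many customers it holds at a given time.
For the $M/M/1$ queue, the answer is a series of Bessel functions
\cite{bailey,champ,partha}. A similar answer is available when catastrophes,
arriving as a Poisson process, remove everybody from the system
\cite{kumar,dicrescenzo}. These models are Markovian, and one way to give them
memory is to put a fractional derivative in their forward equations. Cahoy,
Polito and Phoha \cite{cahoy} did so for the $M/M/1$ queue, and Ascione,
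Leonenko and Pirozzi \cite{alp} added catastrophes. Souza and Rodriguez
\cite{sr} treated the latter model with an arbitrary initial state. Their
central result \cite[Theorem 2.1]{sr} identifies its one-dimensional
distributions with those of the classical queue, time-changed by an independent
inverse stable subordinator. From it they obtain the state probabilities
\cite[Theorem 2.2]{sr}.

The usual proof of such a representation has two parts. First, one checks by
Laplace transforms that the time-changed chain satisfies the fractional
equations. This is done through generating functions in \cite{sr,erlang}, and
coordinate by coordinate, more briefly, by Kataria and Pote
\cite[Theorem 3.1]{kp}; see \cite{bm} for general semigroups. Second, one needs
to know that the equations have no other solution. This point is left implicit
in \cite{sr}. In \cite[Corollary 3.2]{erlang} it is settled, for a related queue,
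by a Banach space theorem from \cite{alp} together with Schur's test in $\ell^2$.

Our purpose is to show that, for this queue, the transform part can be dropped.
A few lines show that the equations have exactly one bounded, absolutely
continuous solution, namely
\[
\sum_{k\ge0}c_k\,\frac{t^{\alpha k}}{\Gamma(1+\alpha k)},
\]
where the $c_k$ do not depend on $\alpha\in(0,1]$. The time change turns $t^k/k!$
into $t^{\alpha k}/\Gamma(1+\alpha k)$, and this proves the theorem. Uniqueness
also reduces the Bessel formulas, which \cite{sr} quotes from \cite{kumar}, to a
short verification.

The ingredients are classical, and we claim only their arrangement into a short,
self-contained proof. Series solutions for bounded operators appear in
\cite{baj}, and series for fractional birth--death equations in \cite{kv}. The
closest work in spirit is \cite{hkt}, where series and stochastic
representations are obtained for a much wider class of Caputo-type equations
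with a bounded generator. The moments of the inverse subordinator are in
\cite{bingham}, and we compute them through a factorization of the exponential
law from \cite{ss}. Our verification of the Bessel formulas is the method of
images, combined with the decomposition at the last catastrophe
\cite{pakes,dicrescenzo}.

The paper is arranged as follows. Section 2 describes the model, proves the
representation, and derives the state probabilities, the mean and the variance.
Section 3 is a short conclusion.

\section{The model and results}

Fix an arrival rate $\lambda>0$, a service rate $\mu>0$, a catastrophe rate
$\xi\ge0$ and an initial state $i\ge0$, and put $\theta:=\lambda+\mu+\xi$. Let
$\{X_t\}_{t\ge0}$ be the Markov chain on $\{0,1,2,\dots\}$ which jumps from $n$
to $n+1$ at rate $\lambda$ and, when $n\ge1$, to $n-1$ at rate $\mu$ and to $0$
at an additional rate $\xi$. Write $P_{i,n}(t):=P(X_t=n\mid X_0=i)$. For a
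sequence $v=(v_n)_{n\ge0}$, set $\|v\|:=\sup_n|v_n|$ and
\[
(Lv)_0:=-(\lambda+\xi)v_0+\mu v_1,\qquad
(Lv)_n:=\lambda v_{n-1}-\theta v_n+\mu v_{n+1}\quad(n\ge1),
\]
so that $\|Lv\|\le2\theta\|v\|$. Let $\delta_j$ be the sequence equal to $1$ at
$j$ and to $0$ elsewhere. The forward equations for $p=(P_{i,n})_{n\ge0}$ are the
case $\alpha=1$ of
\begin{equation}\label{eq}
D^\alpha p(t)=Lp(t)+\xi\delta_0\quad(t>0),\qquad p(0)=\delta_i .
\end{equation}
Here $\alpha\in(0,1]$, and the Caputo derivative $D^\alpha$ acts on each
coordinate by
\[
D^\alpha f:=J^{1-\alpha}f',\qquad
J^\gamma f(t):=\frac1{\Gamma(\gamma)}\int_0^t(t-s)^{\gamma-1}f(s)\,ds
\quad(\gamma>0),\qquad J^0f:=f .
\]
As usual, $D^\alpha$ is applied to functions that are absolutely continuous on
each interval $[0,t]$. A \emph{solution} of \eqref{eq} is required to have such
coordinates and to have $\|p\|$ bounded on each $[0,t]$. The second condition is
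automatic for probabilities.

\begin{defn}[{\cite[Definition 2.1]{sr}}]\label{def}
A process $\{X^\alpha_t\}_{t\ge0}$ is a \emph{fractional $M/M/1$ queue with
catastrophes} of order $\alpha$ if, for each $i$, the probabilities
$P^\alpha_{i,n}(t):=P(X^\alpha_t=n\mid X^\alpha_0=i)$, $n\ge0$, form a solution
of \eqref{eq}.
\end{defn}

Put $\varphi_k(t):=t^{\alpha k}/\Gamma(1+\alpha k)$. The Beta integral gives
$J^\gamma J^\beta=J^{\gamma+\beta}$ and
\begin{equation}\label{calc}
J^\alpha D^\alpha f=f-f(0),\qquad J^\alpha\varphi_k=\varphi_{k+1},\qquad
D^\alpha\varphi_{k+1}=\varphi_k .
\end{equation}
By Stirling's formula,
\begin{equation}\label{conv}
\sum_{k\ge0}x^k\varphi_k(t)<\infty\qquad\text{for all }x,t\ge0 .
\end{equation}

\begin{lema}\label{series}
Let $c_0:=\delta_i$, $c_1:=Lc_0+\xi\delta_0$ and $c_{k+1}:=Lc_k$ for $k\ge1$.
Then $\|c_k\|\le(2\theta)^k$ and, for each $\alpha\in(0,1]$, the only solution of
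\eqref{eq} is
\[
p(t)=\sum_{k\ge0}c_k\,\varphi_k(t).
\]
\end{lema}

\begin{proof}
The sequence $c_1$ is row $i$ of the rate matrix of the chain, so
$\|c_1\|\le\theta$, and the bound on $c_k$ follows. Since $\varphi_k'\ge0$,
Fubini's theorem and \eqref{conv} let us apply $J^1$ and $J^{1-\alpha}$ term by
term to $\sum_kc_k\varphi_k'$. Hence $p$ has absolutely continuous coordinates,
is bounded on each $[0,t]$, and satisfies
$D^\alpha p=\sum_{k\ge0}c_{k+1}\varphi_k=Lp+\xi\delta_0$.

By \eqref{calc}, the difference $d$ of two solutions satisfies $d=J^\alpha Ld$.
If $\|d\|\le M$ on $[0,t]$, induction gives $\|d\|\le M(2\theta)^k\varphi_k$ on
$[0,t]$ for every $k$. Thus $d=0$, by \eqref{conv}.
\end{proof}

\subsection{Time-change representation, and state probabilities}

Let $\{B_y\}_{y\ge0}$ be the $\alpha$-stable subordinator, that is, the
right-continuous increasing L\'evy process with $\E e^{-sB_y}=e^{-ys^\alpha}$.
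Its inverse is $C^\alpha_t:=\inf\{y>0:B_y>t\}$. We have $C^\alpha_0=0$, and
$C^1_t=t$. For $t>0$, the processes $\{B_{t^\alpha y}\}_{y}$ and $\{tB_y\}_{y}$
have the same law, so $C^\alpha_t$ has the law of $t^\alpha C^\alpha_1$.

\begin{teo}[{\cite[Theorem 2.1]{sr}}]\label{main}
Let $\alpha\in(0,1]$, let $\{X^\alpha_t\}_{t\ge0}$ be as in
Definition~\ref{def}, and let $\{C^\alpha_t\}_{t\ge0}$ be independent of
$\{X_t\}_{t\ge0}$. For each $t\ge0$ and each common initial state $i$, the
variables $X^\alpha_t$ and $X_{C^\alpha_t}$ have the same distribution; that is,
\begin{equation}\label{sub}
P^\alpha_{i,n}(t)=\E\,P_{i,n}(C^\alpha_t),\qquad n\ge0 .
\end{equation}
Moreover, $\{X_{C^\alpha_t}\}_{t\ge0}$ itself satisfies Definition~\ref{def}.
\end{teo}

\begin{proof}
Let $T$ be exponential with mean $1$ and independent of $B$. Since
$\{B_y<T\}\subset\{C^\alpha_T>y\}\subset\{B_y\le T\}$, we have
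$P(C^\alpha_T>y)=\E e^{-B_y}=e^{-y}$. By scaling,
\[
k!=\E(C^\alpha_T)^k=\E T^{\alpha k}\;\E(C^\alpha_1)^k
=\Gamma(1+\alpha k)\,\E(C^\alpha_1)^k,
\]
and so $\E(C^\alpha_t)^k/k!=\varphi_k(t)$. Now apply Lemma~\ref{series} with
order $1$:
\[
P(X_{C^\alpha_t}=n\mid X_0=i)=\E\,P_{i,n}(C^\alpha_t)
=\E\sum_{k\ge0}(c_k)_n\frac{(C^\alpha_t)^k}{k!}
=\sum_{k\ge0}(c_k)_n\,\varphi_k(t),
\]
where \eqref{conv} justifies the interchange. By Lemma~\ref{series} with order
$\alpha$, the last series solves \eqref{eq} and equals $P^\alpha_{i,n}(t)$.
\end{proof}

We turn to explicit formulas. Let $\rho:=\lambda/\mu$, and let
$I_k(x)=I_{-k}(x):=\sum_{m\ge0}(x/2)^{2m+k}/(m!\,(m+k)!)$, $k\ge0$, be the
modified Bessel functions. For $k\in\mathbb Z$, $m\ge0$ and $n\ge-1$, define
\begin{gather*}
g_k(y):=e^{-\theta y}\rho^{-k/2}I_k\big(2\sqrt{\lambda\mu}\,y\big),\qquad
F_m:=\sum_{k\ge m}g_k,\\
U_{i,n}:=g_{i-n}+\rho^nF_{n+i+1}-\rho^{n+1}F_{n+i+2}.
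\end{gather*}
The relations $I_{-k}=I_k$, $2I_k'=I_{k-1}+I_{k+1}$ and
$2kI_k(x)=x(I_{k-1}(x)-I_{k+1}(x))$ become
\begin{equation}\label{bessel}
g_{-k}=\rho^kg_k,\qquad g_k'=\mu g_{k-1}-\theta g_k+\lambda g_{k+1},\qquad
kg_k=y(\mu g_{k-1}-\lambda g_{k+1}).
\end{equation}

\begin{teo}[{\cite[Theorem 2.2]{sr}}]\label{states}
Let $\{X^\alpha_t\}_{t\ge0}$ be as in Definition~\ref{def}, with
$\alpha\in(0,1]$. For $i,n\ge0$ and $t\ge0$,
\begin{equation}\label{prob}
P^\alpha_{i,n}(t)=\E\left[U_{i,n}(C^\alpha_t)
+\xi\int_0^{C^\alpha_t}U_{0,n}(u)\,du\right].
\end{equation}
Furthermore, for $y>0$,
\begin{equation}\label{edge}
U_{i,0}(y)=\frac1{\mu y}\sum_{k>i}k\,g_k(y),\qquad
U_{0,n}(y)=\frac{\rho^n}{\mu y}\sum_{k>n}k\,g_k(y).
\end{equation}
\end{teo}

\begin{proof}
The series for $I_k$ gives $0\le g_k(y)\le(\mu y)^k/k!$ for $k\ge0$. Hence
$\rho^ng_k(y)\le(\theta y)^k/k!$ for $0\le n\le k$. In view of \eqref{bessel},
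the $F_m$ may be differentiated term by term, and
$|U_{i,n}(y)|\le3e^{\theta y}$ for $n\ge0$.

For fixed $k$, the second relation in \eqref{bessel} shows that both
$w_n=g_{k-n}$ and $w_n=\rho^ng_{k+n}$ satisfy
\[
w_n'=\lambda w_{n-1}-\theta w_n+\mu w_{n+1}.
\]
By linearity, so does $w_n=U_{i,n}$, for $n\ge0$. At the boundary,
\[
U_{i,0}=F_i-\rho F_{i+2},\qquad U_{i,-1}=\rho^{-1}F_i-F_{i+2},
\]
so $\lambda U_{i,-1}=\mu U_{i,0}$. Therefore $U_i:=(U_{i,n})_{n\ge0}$ satisfies
$U_i'=LU_i$. Also $U_i(0)=\delta_i$, because $g_0(0)=1$ and $g_k(0)=0$ for
$k\ne0$. In particular $U_0(y)=\delta_0+L\int_0^yU_0(u)\,du$, and it follows that
\[
U_i(y)+\xi\int_0^yU_0(u)\,du
\]
solves \eqref{eq} with $\alpha=1$. By Lemma~\ref{series} it equals
$(P_{i,n}(y))_{n\ge0}$, and \eqref{sub} gives \eqref{prob}.

Finally, $U_{0,n}=\rho^n(F_n-\rho F_{n+2})$ by the first relation in
\eqref{bessel}. Summing the third relation over $k>m$ gives
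$\sum_{k>m}kg_k=\mu y\,(F_m-\rho F_{m+2})$, which proves \eqref{edge}.
\end{proof}

\begin{no}
For $\alpha<1$ and $t>0$, it is standard \cite{mmp,ms} that $C^\alpha_t$ has the
density $t^{-\alpha}M_\alpha(yt^{-\alpha})$, $y>0$, where
\[
M_\alpha(x):=\sum_{r\ge0}\frac{(-x)^r}{r!\,\Gamma(1-\alpha(1+r))}.
\]
Write the expectation in \eqref{prob} as an integral against this density, and
insert \eqref{edge} for $U_{0,n}$ and, when $n=0$, for $U_{i,0}$. The result is,
term for term, the pair of formulas displayed in \cite[Theorem 2.2]{sr}, apart
from one misprint there. In the second integral for $P^\alpha_{i,0}$, the factor
$nI_{n+1}$ should be $nI_n$, as it is in \cite[Equation (17)]{sr}.
\end{no}

\subsection{Expectation and variance}

The first two moments can be read from \eqref{eq} directly. For an integer
$r\ge1$ and $\gamma>0$, let
\[
e_{r,\gamma}(t):=t^{\gamma-1}E^r_{\alpha,\gamma}(-\xi t^\alpha)
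=\sum_{k\ge0}\binom{k+r-1}{k}
\frac{(-\xi)^k\,t^{\alpha k+\gamma-1}}{\Gamma(\alpha k+\gamma)},
\]
where $E^r_{\alpha,\gamma}$ is the three-parameter Mittag-Leffler function. We
write $(f*h)(t):=\int_0^tf(t-s)h(s)\,ds$.

\begin{teo}[{\cite[Theorems 2.5 and 2.6]{sr}}]\label{moments}
Let $\{X^\alpha_t\}_{t\ge0}$ be as in Definition~\ref{def}, with
$\alpha\in(0,1]$ and $X^\alpha_0=i$. Then $\E X^\alpha_t=m_1(t)$ and
$\operatorname{Var}(X^\alpha_t)=m_2(t)-m_1(t)^2$, where
\begin{align*}
m_1&=i\,e_{1,1}+(\lambda-\mu)\,e_{1,\alpha+1}+\mu\,e_{1,\alpha}*P^\alpha_{i,0},\\
m_2&=i^2e_{1,1}+(\lambda+\mu)\,e_{1,\alpha+1}-\mu\,e_{1,\alpha}*P^\alpha_{i,0}\\
&\quad+2(\lambda-\mu)\big[\,i\,e_{2,\alpha+1}+(\lambda-\mu)\,e_{2,2\alpha+1}
+\mu\,e_{2,2\alpha}*P^\alpha_{i,0}\big].
\end{align*}
\end{teo}

\begin{proof}
Define $m_j:=\sum_nn^jP^\alpha_{i,n}$ for $j=1,2$. The sequence $c_k$ vanishes
beyond $n=i+k$, so by Lemma~\ref{series} and \eqref{conv} these sums converge
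uniformly on each $[0,t]$. Apply $J:=J^\alpha$ to \eqref{eq}, multiply coordinate
$n$ by $n^j$, and sum. We get
\begin{align*}
(1+\xi J)\,m_1&=i+J\big(\lambda-\mu+\mu P^\alpha_{i,0}\big),\\
(1+\xi J)\,m_2&=i^2+J\big(\lambda+\mu-\mu P^\alpha_{i,0}
+2(\lambda-\mu)m_1\big).
\end{align*}
On $C[0,t]$ the operator $J^k$ has norm at most $\varphi_k(t)$, so $1+\xi J$ has
the inverse $R:=\sum_k(-\xi J)^k$, which commutes with $J$. The binomial series
for $R^r$ gives
\[
R^rJ^l1=e_{r,l\alpha+1}\quad(l\ge0),\qquad
R^rJ^lh=e_{r,l\alpha}*h\quad(l\ge1).
\]
Apply $R$ to the two equations and substitute the first into the second.
\end{proof}

\begin{no}
For $\xi>0$, the identity $\xi RJ=1-R$ gives $e_{1,\alpha+1}=(1-e_{1,1})/\xi$,
which puts $m_1$ in the form of \cite[Theorem 2.5]{sr}. Our variance agrees with
\cite[Theorem 2.6]{sr} after three misprints there are corrected. The term
$i^2E^1_{\alpha,\alpha+1}$ should be $i^2E^1_{\alpha,1}$, the power multiplying
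$E^2_{\alpha,2\alpha}$ should be $t^{2\alpha-1}$, and $E^2_{\alpha,2\alpha+1}$
needs the argument $-\xi t^\alpha$.
\end{no}

\section{Conclusion}

In this work we proved the fixed-time representation of \cite{sr}, for every
$\alpha\in(0,1]$ and every initial state, from one series and one moment
computation. The same series shows that the defining equations have exactly one
bounded, absolutely continuous solution. The state probabilities then follow from
a boundary identity, and the mean and the variance from two scalar equations. The
argument relies on the jump rates being bounded, so it does not replace transform
methods for models with unbounded rates, such as the linear ones in \cite{kp}. We
have not addressed the estimation of parameters in \cite[Section 3]{sr}.

\end{document}
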